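# Online Second Price Auction Under Wasserstein Drift: The Cost of Semi-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated second price auctions in which the distribution of the private values changes over time and the seller sees only the bids that reach her reserve price (semi-bandit feedback). Zhao and Chen showed that if the changes add up to $V$ in total variation, the optimal non-stationary regret over $T$ rounds is $\tilde\Theta(V^{1/3}T^{2/3})$. This is also the rate when all bids are seen. Total variation, however, ignores how far the values move, and it can be linear in $T$ in a market that barely changes.

We determine the optimal regret when the changes are measured by a Wasserstein distance of any order $p\in[0,\infty]$. For $p=1$ it is $\tilde\Theta(V^{2/7}T^{5/7})$ with semi-bandit feedback and $\tilde\Theta(V^{1/3}T^{2/3})$ with full information, whereas the standard reduction to earlier results gives $\tilde{\mathcal O}(V^{1/4}T^{3/4})$. For general $p$, the semi-bandit exponent of $V$ is $2/(6+\min\{p,1/p\})$ and the full-information exponent remains $1/3$. Hiding the low bids therefore costs a polynomial factor for every $0<p<\infty$. One algorithm, which knows neither $p$ nor $V$, attains all the semi-bandit bounds. The values may be correlated and may have atoms.

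## 1 Introduction

Advertising exchanges sell similar items many times, often by a second price auction with a reserve price. The best reserve depends on the distribution of the bidders' values, which the seller has to learn from the bids. A bidder whose value is below the announced reserve stays away, so the reserve determines both the revenue and the data.

Markets also change, and the seller would like to compete with the best reserve of each round. Zhao and Chen [24] introduced this problem. Their parameter-free algorithm has non-stationary regret $\tilde{\mathcal O}(\min\{\sqrt{\mathcal S T},V^{1/3}T^{2/3}\})$, where $\mathcal S$ counts the switches of the distribution and $V$ sums the total variation distances between consecutive distributions. Their matching lower bounds hold even for a seller who sees every bid. This suggests that the missing bids are harmless.

Total variation does not use the fact that values are amounts of money. If the values lie in a finite set and inflation raises each of them by $10^{-6}$ per round, consecutive distributions are at the largest possible distance. The Wasserstein distance charges $10^{-6}$ for this change. The difficulty is that revenue is discontinuous in the values, so a change of $\delta$ in the 1-Wasserstein distance can move the optimal revenue by order $\sqrt\delta$. The usual remedy is to lower the reserve by a random amount of order $h$. Combined with [24], it gives regret $\tilde{\mathcal O}(hT+(V/h)^{1/3}T^{2/3})$, which is $\tilde{\mathcal O}(V^{1/4}T^{3/4})$ for the best $h$.

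In this paper, we find the optimal regret for Wasserstein distances of all orders $p$, where $p=0$ is total variation. For a budget $1\le V\le T$, and up to logarithmic factors, the rates are as follows.

| Order | Full information | Semi-bandit feedback |
|---|---|---|
| $p=0$ (from [24]) | $V^{1/3}T^{2/3}$ | $V^{1/3}T^{2/3}$ |
| $p=1$ | $V^{1/3}T^{2/3}$ | $V^{2/7}T^{5/7}$ |
| $p=2$ | $V^{1/3}T^{2/3}$ | $V^{4/13}T^{9/13}$ |
| any $p$, with $s=\min\{p,1/p\}$ | $V^{1/3}T^{2/3}$ | $V^{\frac{2}{6+s}}T^{\frac{4+s}{6+s}}$ |

A seller who sees every bid thus loses only logarithmic factors to the discontinuity. A seller with semi-bandit feedback does polynomially worse, except at the endpoints $p=0$ and $p=\infty$. We are not aware of an earlier polynomial gap between these two feedback models for reserve prices.

The exponent $2/7$ arises as follows. Suppose that a fraction $\varepsilon$ of the demand slips below the reserve and spreads over a distance $w$. The seller can wait $\varepsilon^{-2}$ rounds until the drop in sales is significant, which costs $1/\varepsilon$. She can instead lower the reserve by $w$ and look for the missing bids. This takes $w/\varepsilon^2$ rounds and costs $w$ per round. At $w=\sqrt\varepsilon$ both options cost $1/\varepsilon$, and the change has 1-Wasserstein size $\varepsilon^{3/2}$. Repeating it every $\varepsilon^{-2}$ rounds gives regret $\varepsilon T$ with $V=\varepsilon^{7/2}T$.

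Our algorithm (Section 3) matches this bound by keeping a short memory for comparisons between nearby prices and a long memory for comparisons between distant ones. Section 4 outlines its analysis, and Section 5 gives the lower bounds. Complete proofs are in the appendix.

### 1.1 Related Work

**Non-stationary bandits:** Variation budgets for bandits go back to [3]. Optimal parameter-free algorithms [2, 8] explore at random times on many time scales. Wei and Luo [22] turned this into a reduction for base algorithms that supply optimistic estimates. Later work needs only the number of significant shifts of the best arm [20], or the number of switches of a comparator against an oblivious adversary [23]. Section 3 shows that bounds of this type cannot improve on $V^{1/4}T^{3/4}$ in our problem. We use the random schedule of [22]. Our restart test asks whether short runs earn more than long ones, an idea that also appears in [23].

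**Online auction:** Regret $\tilde{\mathcal O}(\sqrt T)$ against a fixed reserve is known under several kinds of partial feedback [5, 6, 25]. Other non-stationary models include pricing against one moving value [19] and bidding in first price auctions [16]. For the newsvendor problem under total variation, censoring does not change the rate [7], as in [24]. Wasserstein measures of non-stationarity are used in [17, 21] for problems with budgets, but there they sum the distances to a common reference distribution. The square-root loss from a single perturbation of the value distribution is studied in [4, 10].

**Estimation techniques:** Chaining with one-sided feedback is due to [5]. Dai, Lin and Slivkins [9] observe, in stationary pricing, that nearby near-optimal prices can be compared with small variance. We select windows by intersecting confidence sets [13, 18]. Our estimator for distant prices is related to the interval splitting of [14], and our exploration rule is a form of inverse gap weighting [1, 11].

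## 2 Preliminary and Model

We use the auction model of [24]. Throughout, $T\ge2$, $\|\cdot\|$ is the maximum norm, and $\lambda=\lceil100\ln T\rceil$. The notation $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides powers of $\log T$.

**Definition 1 (Non-stationary Auction).** Distributions $\mathcal D_1,\dots,\mathcal D_T$ on $[0,1]^n$ are fixed in advance. In round $t$ the seller posts a reserve $r_t$, and values $v^t\sim\mathcal D_t$ are drawn independently of everything so far. If $b_1\ge b_2$ are the two largest entries of $v$, with $b_2=0$ when $n=1$, the revenue is
$$f(r,v)=\max\{r,b_2\}\,\mathbb I\{b_1\ge r\}.$$
With *semi-bandit feedback* the seller observes the entries of $v^t$ that are at least $r_t$. With *full information* she observes $v^t$.

A negative reserve acts as the reserve $0$. For $r\le r'$, the feedback at $r$ determines the feedback and the revenue at $r'$, and
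$$f(r',v)\le f(r,v)+(r'-r).\tag{1}$$

**Definition 2 (Non-stationary Regret).** Let $R_t(r)=\mathbb E f(r,v^t)$, let $r_t^*\in[0,1]$ maximize $R_t$, and let $\Delta_t(r)=R_t(r_t^*)-R_t(r)$. The regret is $\mathrm{Reg}=\mathbb E\sum_{t}\Delta_t(r_t)$.

**Definition 3 (Wasserstein Variation).** The distance $W_p(\mathcal D,\mathcal D')$ is the minimum, over couplings $(X,X')$ of the two distributions, of

- $\Pr\{X\ne X'\}$ if $p=0$;
- $\mathbb E\|X-X'\|^p$ if $0<p\le1$;
- the $L^p$ norm of $\|X-X'\|$ if $1\le p\le\infty$.

We write $V_p=\sum_{t\ge2}W_p(\mathcal D_t,\mathcal D_{t-1})$, $s=\min\{p,1/p\}$, and $\mathcal S=1+\sum_{t\ge2}\mathbb I\{\mathcal D_t\ne\mathcal D_{t-1}\}$.

We always have $V_1\le V_p\le T$, so a bound on $V_1$ is the weakest of these assumptions.

The next definition treats all $p$ at once. To each power $N$ of $16$ we attach an accuracy $\varepsilon$ and a width $w$:
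$$\varepsilon=N^{-1/2},\qquad w=\begin{cases}N^{-1/4}&\text{with semi-bandit feedback,}\\ 1&\text{with full information.}\end{cases}$$

**Definition 4 (Calm Interval).** An interval $\mathcal I$ of rounds is *$N$-calm* if there are jointly distributed $X_t\sim\mathcal D_t$, $t\in\mathcal I$, such that
$$\mathbb E(L-\varepsilon)_+\le\varepsilon w,\qquad\text{where } L=\sum_{t-1,\,t\in\mathcal I}\min\{\|X_t-X_{t-1}\|,w\}.$$
It is *calm* if it is $N$-calm for the largest power of $16$ with $N\le|\mathcal I|$. We let $\Gamma$ be the least number of calm intervals that partition $[1,T]$.

Decreasing $N$ multiplies $w$ by some $c\ge1$, multiplies $\varepsilon$ by at least $c$, and multiplies $L$ by at most $c$. Hence an $N$-calm interval is $N'$-calm for all $N'\le N$, and subintervals of calm intervals are calm.

## 3 Algorithm

The algorithm has two parts. $\mathsf{Track}(N)$ has regret $\tilde{\mathcal O}(\sqrt N)$ on a calm interval of length $N$. $\mathsf{Track\text{-}NS}$ combines copies of it without knowing where the calm intervals are.

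Let $Z\in[0,1]$ have density proportional to $e^{-\lambda|z-1/2|}$. We represent a dyadic interval $I=[a,a+u]\subseteq[0,1]$ by the random price
$$\pi_I=a-2u+uZ\in[a-2u,\,a-u].$$
We write $f(I,v)$, $R_t(I)$ and $\Delta_t(I)$ for the averages of $f(\pi_I,v)$, $R_t(\pi_I)$ and $\Delta_t(\pi_I)$ over $Z$. If $I^+$ is the dyadic parent of $I$, we set
$$Y_I(v)=f(I^+,v)-f(I,v)+4u,\qquad y_t(I)=\mathbb E\,Y_I(v^t).$$
By (1) and $\Delta_t(I^+)\ge0$,
$$\Delta_t(I)\le3u\ \text{ if } r_t^*\in I,\qquad\text{and}\qquad y_t(I)\le\Delta_t(I)+4u\ \text{ always.}\tag{2}$$

The *roots* are the dyadic intervals of length $w$. The *tree* of a root has as its nodes the dyadic subintervals of length at least $8\lambda\varepsilon$.

**Algorithm 1: $\mathsf{Track}(N)$, semi-bandit version.** The input $N\le T$ is a power of $16$. Rounds are numbered $1,\dots,N$, and $N_0=256\lambda^2\sqrt N$.

1. **Warm up.** Post $0$ in all rounds $t\le N_0$. Let $\bar f(I)$ be the mean of $f(I,v^t)$ over the first $N_0/2$ rounds. A root is *live* if its $\bar f$ is within $6w$ of the largest among the roots. Let $I_1,\dots,I_K$ be the live roots, with left endpoints $a_1<\dots<a_K$, and put $f(I_k,\cdot)=0$ for $k>K$. In each of the other $N_0/2$ rounds, record for every index $i\le K$ the sample
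$$f(I_i,v^t)-f(I_{i+3},v^t).\tag{3}$$

2. **Probe.** The *probes* are the warm-up rounds and all multiples of $1/w$. In a probe after the warm-up, post $a_1-2w$. In every round that is not a probe, perform Steps 3 to 6.

3. **Estimate inside the trees.** For each non-root node $I$ of a live tree, let $u=|I|$ and let $\bar Y_m$ be the mean of $Y_I$ over the last $m$ probes. Define
$$C_m=\Big\{y\ge0:\ |\bar Y_m-y|\le\frac{2\lambda\varepsilon}{u}\,y+4\sqrt{\frac{\lambda y}{m}}+\frac{4\lambda}{m}\Big\}.$$
Take the largest $m$ for which $C_1\cap\dots\cap C_m$ is nonempty, and let $\hat y_t(I)$ be its least point.

4. **Choose a node in each tree.** A node is *reachable* if every non-root node $I$ on the path from its root, itself included, has $\hat y_t(I)\le8|I|$. Its *score* is the sum of $4|I|-\hat y_t(I)$ over these nodes. Let $J_t(k)$ be a reachable node of largest score in the tree of $I_k$, and let $g_t(k)$ be that score.

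5. **Choose the reserve.** Let $c_t(i)$ be the number of samples recorded so far for index $i$, and let $\bar c_t(i)$ be the largest power of two not exceeding it. Set
$$\hat\mu_t(k)=g_t(k)+\sum_{i=k,\,k+3,\,k+6,\,\dots\,\le K}\big(\text{mean of the first }\bar c_t(i)\text{ samples of } i\big)$$
and $\hat\Delta_t(k)=\max_{k'}\hat\mu_t(k')-\hat\mu_t(k)$. Draw $\xi_t$ with $\Pr\{\xi_t\ge x\}=\min\{1,\varepsilon/x\}$. Let $k_t$ be the least $k$ with $\hat\Delta_t(k)\le\xi_t$, and let $B_t=\{k\le k_t+2:\hat\Delta_t(k)\le\xi_t\}$. For each $k\in B_t$, draw a fresh copy $\pi_{t,k}$ of $\pi_{J_t(k)}$. Post the smallest of these prices.

6. **Record samples.** For $k_t+3\le i\le K$, record (3). For $i\in B_t$, record
$$f(\pi_{t,i},v^t)-g_t(i)-f(I_{i+3},v^t).\tag{4}$$

With full information there is one root and every round serves as a probe. After the warm-up, the algorithm performs Steps 3 and 4 in each round and posts a fresh copy of $\pi_{J_t(1)}$.

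All prices in the tree of $I_k$ lie in $[a_k-2w,a_k+w]$. They are therefore at most the prices in the tree of $I_{k+3}$, and every quantity that the algorithm uses is observable.

The probes cost $\mathcal O(w)$ each and take up a fraction $w$ of the rounds after the warm-up. They suffice for comparing prices within one tree, because those comparisons have small variance. Comparisons between trees need data from all rounds. Observing the root of the tree being played would cost $w$ per round, so (4) reconstructs its revenue by subtracting the estimated gain $g_t(i)$.

Let $\Lambda=C\lambda^6$, where $C\ge1$ is the absolute constant of Lemma 5 below.

**Algorithm 2: $\mathsf{Track\text{-}NS}$.** Time is divided into epochs, and epochs into blocks.

1. **Start a block.** If the current round is $t$ and the epoch began at $\tau$, the block has length $N=16^\ell$, the largest power of $16$ not exceeding $\min\{t-\tau+1,\,T-t+1\}$. Set counters $\mathrm{cnt}_{ij}=0$ for $0\le i<j\le\ell$.

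2. **Schedule copies.** For each level $0\le i\le\ell$, cut the block into *segments* of length $16^i$. Make each segment *active* independently with probability $4^{i-\ell}$. Run a fresh copy of $\mathsf{Track}(16^i)$ on each active segment.

3. **Post the lowest proposal.** In each round, post the smallest reserve proposed by a running copy. Give each copy the feedback of its own proposal.

4. **Test.** When an active level-$i$ segment ends, compare its copy with the copy of each active level-$j$ segment containing it, $j>i$. If the level-$i$ proposals would have earned over $2\Lambda4^i$ more on the shorter segment, increase $\mathrm{cnt}_{ij}$ by one. If a counter exceeds $5\lambda$, end the block and the epoch.

An example shows why an analysis by switches cannot give our rates. Take one bidder with $\Pr\{v\ge r\}=1/(2r)$ on $[1/2,1]$, so that all these prices earn $1/2$. For a small $\delta$, round the values in $[x-\delta,x)$ up to $x$. This has $W_1$ cost $\mathcal O(\delta^2)$ and raises the revenue of $x$ by at least $\delta/2$. Let $x$ alternate between $3/4$ and $1$ every $\delta^{-2}$ rounds, with $T\ge\delta^{-4}$. Then $V_1=\mathcal O(\delta^4T)$.

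In this example, a reserve sequence with $G\le\delta^2T/4$ constant pieces loses $\Omega(\delta T)$. So every bound of the form "loss of a comparator with $G$ pieces, plus $\sqrt{GT}$" is $\Omega(\delta T)$. Theorem 2 gives $\tilde{\mathcal O}(\delta^{8/7}T)$.

**Theorem 1 (Regret by Calm Intervals).** In both feedback models, $\mathsf{Track\text{-}NS}$ has regret $\mathcal O(\sqrt{\Gamma T}\log^{10}T)$.

**Theorem 2 (Semi-bandit Feedback).** With semi-bandit feedback, $\mathsf{Track\text{-}NS}$ satisfies, simultaneously for all $p\in[0,\infty]$,
$$\mathrm{Reg}=\tilde{\mathcal O}\Big(\min\Big\{\sqrt{\mathcal ST},\ \sqrt T+V_p^{\frac2{6+s}}\,T^{\frac{4+s}{6+s}}\Big\}\Big).$$

**Theorem 3 (Full Information).** With full information, $\mathsf{Track\text{-}NS}$ satisfies, simultaneously for all $p\in[0,\infty]$,
$$\mathrm{Reg}=\tilde{\mathcal O}\big(\min\{\sqrt{\mathcal ST},\ \sqrt T+V_p^{1/3}T^{2/3}\}\big).$$

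## 4 Proof Sketch for the Regret Analysis

### 4.1 Proof Sketch of Theorem 1

Consider $\mathsf{Track}(N)$ on an $N$-calm interval. If $N\le N_0$, its regret is at most $N_0$. In Lemmas 1 to 4 we therefore assume $N>N_0$, which gives $16\lambda\varepsilon<\sqrt\varepsilon\le w$.

Let $L_t$ be the sum in Definition 4 taken up to round $t$, with $L_t=0$ for $t\le1$. We measure the drift between two rounds by
$$\nu(\tau,t)=\big|\mathbb E(L_t-\varepsilon)_+-\mathbb E(L_\tau-\varepsilon)_+\big|\le\varepsilon w.$$

**Lemma 1 (Drift at One Scale).** Let $I$ be a node of length $u\le1/2$. Then $u\le Y_I\le3$. For $F\in\{Y_I,f(I,\cdot)\}$ and any two rounds $\tau,t$,
$$|\mathbb EF(v^\tau)-\mathbb EF(v^t)|\le\frac{2\lambda\varepsilon}{u}\,y_t(I)+\frac{3\lambda}{u}\,\nu(\tau,t).$$

A node of length $u$ thus drifts at a speed proportional to $1/u$. If it contains $r_t^*$, however, $Y_I$ has mean and variance $\mathcal O(u)$ by (2), so a window proportional to $u$ suffices to estimate it. These two factors cancel at every scale.

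The next three lemmas hold on a concentration event $\mathcal N$ of probability at least $1-T^{-10}$, defined in Appendix A.

**Lemma 2 (Live Roots).** In every round $t$, each root containing $r_t^*$ is live. With semi-bandit feedback, every live root $I$ satisfies $\Delta_t(I)\le14w$ and $|R_t(I)-R_\tau(I)|\le39\lambda\varepsilon$ for all $t,\tau$.

**Lemma 3 (Inside a Tree).** There are deterministic $e_t\ge0$ with $\sum_te_t^2=\mathcal O(\lambda^4)$ such that, whenever Steps 3 and 4 are performed:

1. $|R_t(J_t(k))-R_t(I_k)-g_t(k)|\le e_t$ for every $k\le K$;
2. $\Delta_t(J_t(k))\le8e_t$ for some $k\le K$.

We need a bound on the squared errors because (4) passes these errors on to the comparison between trees.

**Lemma 4 (Between Trees).** With semi-bandit feedback, there are $\eta_t\ge0$ with $\sum_t\eta_t=\mathcal O(\lambda^6\sqrt N)$ such that, in every non-probe round and for every $k\le K$,
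$$|\hat\mu_t(k)-R_t(J_t(k))|\le\hat\Delta_t(k)+\eta_t.$$

A tree with estimated gap $x\ge\varepsilon$ is observed with probability at least $\varepsilon/x$. If its estimate is wrong by more than $x$, it therefore receives informative samples. The variances of the samples sum to a constant over all indices, so the number of trees does not enter the bound.

**Lemma 5 (One Calm Interval).** There is an absolute constant $C\ge1$ such that, on an $N$-calm interval of length $N$, $\mathsf{Track}(N)$ has $\sum_t\Delta_t(r_t)\le C\lambda^6\sqrt N$ with probability at least $1-T^{-10}$.

Now fix a partition of $[1,T]$ into $\Gamma$ calm *pieces*.

**Lemma 6 (One Block).** Given the history before a block of length $N$, the following hold with probability at least $1-T^{-7}$.

1. If the block is $N$-calm, the test does not end the epoch.
2. If the rounds actually played in the block meet $G$ pieces, then $\sum_t\Delta_t(r_t)=\mathcal O(\lambda^3\Lambda\sqrt{GN})$ over these rounds.

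A copy can be outperformed on a segment only if it has large regret there, and in a calm block Lemma 5 allows few such segments. Conversely, if there are many calm segments with large regret, enough of them are active to end the epoch. Part 1 leads to at most $\Gamma$ epochs, and summing part 2 proves Theorem 1.

### 4.2 Proof Sketch of Theorems 2 and 3

Let $\alpha=1/2+s/4$ with semi-bandit feedback and $\alpha=1/2$ with full information, so that $\varepsilon w^s=N^{-\alpha}$.

**Lemma 7 (Interval Partition).** We have $\Gamma\le\mathcal S$ and, for every $p$, $\Gamma=\mathcal O\big(1+T(V_p/T)^{1/(1+\alpha)}\big)$.

The reason is that an interval with $W_p$ variation at most $\varepsilon w^s$ is $N$-calm. Both theorems follow by substitution into Theorem 1.

## 5 Lower Bounds for Online Second Price Auction Under Wasserstein Drift

The bounds in terms of $V_p$ are tight up to logarithmic factors, even for a seller who knows $p$ and the budget.

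**Theorem 4.** Let $n\ge1$, $p\in[0,\infty]$ and $0<V\le T$. For every algorithm there are distributions with $V_p\le V$ on which its regret is

- $\Omega\big(\sqrt T+V^{\frac2{6+s}}T^{\frac{4+s}{6+s}}\big)$ with semi-bandit feedback;
- $\Omega\big(\sqrt T+V^{1/3}T^{2/3}\big)$ with full information.

As in [3, 24], we cut time into periods and use one of two distributions in each. All bidders but one have value $0$. For $0<4\delta\le\omega\le1/4$, the law $\mathcal D^\pm$ of the remaining value has

- mass $1/4$ at $1$,
- mass $1/4\pm\delta$ at $1/2$,
- density $1/2\mp\delta/\omega$ on $[1/2-\omega,1/2)$,
- and the remaining mass $(1-\omega)/2$ at $0$.

The sign decides whether the best reserve is $1/2$ or $1$. The distributions differ only near $1/2$, so they are close in Wasserstein distance. The large atom hides the difference from a seller who posts $1/2$. The density reveals it quickly, but only to a seller who pays for a lower reserve. We take $\omega=\sqrt\delta$ with semi-bandit feedback and $\omega=1/4$ with full information.

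## 6 Conclusion and Further Work

We determined, up to logarithmic factors, the regret of tracking the best reserve price under Wasserstein drift of every order. With full information the rate is the same for all orders. With semi-bandit feedback it depends on the order and is worst at $p=1$.

Several questions remain. First, our lower bound uses atoms, and the rate for regular distributions may be smaller. Second, we did not optimize the constants or the logarithmic factors, and both are large. Third, we assumed truthful bidders whose bids above the reserve are visible. The directions proposed in [24], revenue-only feedback and strategic bidders, can also be studied under Wasserstein drift.

## Appendix A: Proof of Theorem 1

We use three standard bounds. Each fails with probability at most $2e^{-\lambda/3}\le2T^{-33}$.

- **(C1)** The mean $\bar X$ of $m$ independent variables in $[0,3]$ satisfies $|\sqrt{\bar X}-\sqrt{\mathbb E\bar X}|\le\sqrt{\lambda/m}$. This follows from the relative entropy bound of [15] and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$.
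- **(C2)** A martingale that starts at $0$, has increments in $[-2,2]$, and has total conditional variance at most a fixed number $\Sigma$ stays within $2\sqrt{\lambda\Sigma}+2\lambda$ of $0$ [12].
- **(C3)** Adapted variables $X_t\in[0,1]$ with conditional means $x_t$ satisfy $\sum X_t\le2\sum x_t+\lambda$ and $\sum x_t\le2\sum X_t+\lambda$ on every prefix. This follows from the maximal inequality for the supermartingales $\exp\sum(X_t-2x_t)$ and $\exp\sum(x_t/2-X_t)$.

Section A.1 applies these bounds at most $10T^3$ times. The event $\mathcal N$ is that none of these applications fails, so $\Pr(\mathcal N)\ge1-T^{-10}$.

### A.1 One Calm Interval

**Proof of Lemma 1.** Let $H_I$ be the distribution function of $\pi_I$, and let $h=H_{I^+}-H_I$. Averaging the identity $f(r,v)=b_1\mathbb I\{r\le b_1\}-\int_{b_2}^{b_1}\mathbb I\{r\le x\}\,dx$ gives
$$f(I,v)=b_1H_I(b_1)-\int_{b_2}^{b_1}H_I,\qquad Y_I(v)=b_1h(b_1)-\int_{b_2}^{b_1}h+4u.$$
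The support of $\pi_{I^+}$ lies to the left of the support of $\pi_I$. So $h=H_{I^+}$ on the first, $h=1-H_I$ on the second, and $h\in\{0,1\}$ elsewhere. Also $\int h=\mathbb E\pi_I-\mathbb E\pi_{I^+}\le5u/2$. Hence
$$b_1h(b_1)+u\le Y_I(v)\le1+4u\le3.$$

The density $\phi$ and distribution function $\Phi$ of $Z$ satisfy $\phi=\lambda\min\{\Phi,1-\Phi\}+\phi(0)$ on $[0,1]$, and $\phi(0)\le\lambda e^{-\lambda/2}\le1/T\le u$. Thus both $|h'|$ and $H_I'$ are at most $\frac\lambda uh+1$.

As a function of $(b_1,b_2)$, $Y_I$ has gradient $(b_1h'(b_1),h(b_2))$, and $f(I,\cdot)$ has gradient $(b_1H_I'(b_1),H_I(b_2))$. For either choice of $F$, therefore,
$$\|\nabla F\|_1\le\tfrac\lambda u\,b_1h(b_1)+2\le\tfrac\lambda u\,Y_I.$$

Take $v,v'$ at distance $d$. Their pairs $(b_1,b_2)$ are at distance at most $d$, and we follow the line segment from the first pair to the second. Within distance $\varepsilon$ of the start, $Y_I\le e^{\lambda\varepsilon/u}Y_I(v)\le2Y_I(v)$. On the rest of the segment, $F$ changes by at most $\min\{3,\frac{3\lambda}u(d-\varepsilon)_+\}$. Since $\lambda(w-\varepsilon)\ge u$,
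$$|F(v')-F(v)|\le\tfrac{2\lambda\varepsilon}u\,Y_I(v)+\tfrac{3\lambda}u\,(\min\{d,w\}-\varepsilon)_+.$$

Apply this to $v=X_t$ and $v'=X_\tau$ from Definition 4. Then $\min\{d,w\}\le|L_t-L_\tau|$. The function $x\mapsto(x-\varepsilon)_+$ is superadditive on $[0,\infty)$, so $\mathbb E(|L_t-L_\tau|-\varepsilon)_+\le\nu(\tau,t)$. Taking expectations proves the lemma. ∎

**Proof of Lemma 2.** With full information the only root is live, so consider semi-bandit feedback. Lemma 1 and (2) give, for every root $I$,
$$|R_\tau(I)-R_t(I)|\le\tfrac{2\lambda\varepsilon}w\Delta_t(I)+11\lambda\varepsilon.\tag{5}$$
By (C1), $|\bar f(I)-\mathbb E\bar f(I)|\le2\sqrt{2\lambda/N_0}\le w/16$. Since $16\lambda\varepsilon<w$, we obtain for every $t$
$$R_t(r_t^*)-\tfrac98\Delta_t(I)-w\le\bar f(I)\le R_t(r_t^*)-\tfrac78\Delta_t(I)+w.$$
So every root has $\bar f\le R_t(r_t^*)+w$. A root containing $r_t^*$ has $\Delta_t\le3w$ and hence $\bar f\ge R_t(r_t^*)-5w$, so it is live.

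Every live root then has $\bar f(I)\ge R_t(r_t^*)-11w$, which gives $\Delta_t(I)\le14w$. Substituting this into (5) gives the bound $39\lambda\varepsilon$. ∎

**Proof of Lemma 3.**

**Part 1: one node.** Fix a node length $u<w$ and a round $t>N_0$. Write $\gamma=2\lambda\varepsilon/u\le1/4$ and $\kappa(m)=\sqrt{\lambda u/m}+\lambda/m$. Let $M_t$ be the number of probes before $t$, and let $\tau_m$ be the $m$-th most recent one. Call $m\le M_t$ *admissible* if
$$\tfrac{3\lambda}u\,\nu(\tau_m,t)\le\kappa(m).$$
The left side is nondecreasing in $m$ and at most $1$. The right side is decreasing, and $\kappa(1)\ge1$. So the admissible values are $1,\dots,m_t$ for a deterministic $m_t\ge1$.

Let $I$ be a node of length $u$, and write $y=y_t(I)\ge u$. Take an admissible $m$ and put $\beta=\lambda/m$. Lemma 1 gives
$$|\mathbb E\bar Y_m-y|\le\gamma y+\sqrt{\beta y}+\beta,$$
and in particular $\sqrt{\mathbb E\bar Y_m}\le\frac{\sqrt5}2\sqrt y+\sqrt\beta$. The probe times are deterministic, so (C1) applies to every node, live or not, and to every $t$ and $m$. It yields
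$$|\bar Y_m-\mathbb E\bar Y_m|\le2\sqrt{\beta\,\mathbb E\bar Y_m}+\beta\le\sqrt{5\beta y}+3\beta.$$
Hence $y\in C_m$ for every admissible $m$. In a live tree, both $y$ and $\hat y=\hat y_t(I)$ therefore lie in $C_{m_t}$.

Let $z=\min\{y,\hat y\}$, $d=|y-\hat y|$ and $\beta=\lambda/m_t$. Then
$$d\le\gamma(2z+d)+8\sqrt{\beta z}+4\sqrt{\beta d}+8\beta.$$
Using $\gamma\le1/4$ and $4\sqrt{\beta d}\le d/4+16\beta$, we get $d\le4\gamma z+16\sqrt{\beta z}+48\beta$. Consequently,
$$\min\{y,\hat y\}\le8u\quad\Longrightarrow\quad|y-\hat y|\le e_t(u):=64\big(\lambda\varepsilon+\kappa(m_t)\big).\tag{6}$$
Define $e_t=\sum_ue_t(u)$, summed over the node lengths $u<w$. There is at least one such length, and there are at most $\lambda$.

**Part 2: the two claims.** We have $R_t(I)-R_t(I^+)=4|I|-y_t(I)$. By (6), the score of any reachable node $J$ in the tree of $I_k$ is within $e_t$ of $R_t(J)-R_t(I_k)$. This proves claim 1.

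Next take a root-to-leaf path of nodes containing $r_t^*$. Its root $I_k$ is live by Lemma 2. Let $J$ be the last reachable node on the path.

- If $J$ is a leaf, then $\Delta_t(J)\le48\lambda\varepsilon\le e_t$ by (2).
- Otherwise the next node, of length $u$, has $\hat y>8u$, while $y\le7u$ by (2). Then (6) gives $e_t\ge u$, so $\Delta_t(J)\le6u\le6e_t$.

The score of $J_t(k)$ is at least that of $J$. Thus $\Delta_t(J_t(k))\le\Delta_t(J)+2e_t\le8e_t$, which is claim 2.

**Part 3: the sum of squares.** Since $N\varepsilon^2=1$ and there are at most $\lambda$ lengths, it suffices to show $\sum_t\kappa(m_t)^2=\mathcal O(\lambda^2)$ for each $u$. We distinguish three kinds of rounds.

*Rounds with $m_t\ge u/(\lambda\varepsilon^2)$.* Here $\kappa(m_t)\le2\lambda\varepsilon$, so they contribute at most $4\lambda^2$.

*Rounds with $m_t=M_t$.* Since $M_t\ge N_0$, we have $\kappa(m_t)^2\le2\lambda u/M_t+2\varepsilon^2$. Each value of $M_t$ occurs at most $1/w$ times, and $u\le w$. These rounds contribute at most $2\lambda(1+\ln N)+2$.

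*All other rounds.* Group them by the power of two $m$ with $m/2\le m_t<m$, so that $m\le2u/(\lambda\varepsilon^2)$. The value $m_t+1$ is not admissible, and $\tau_{m_t+1}\ge t-m/w$. Therefore
$$\tfrac{3\lambda}u\,\nu(t-m/w,t)>\kappa(m).$$
By telescoping, $\sum_t\nu(t-m/w,t)\le(m/w)\,\varepsilon w=m\varepsilon$. So the group has at most $3\lambda m\varepsilon/(u\kappa(m))$ rounds, each contributing at most $4\kappa(m)^2$. Because $m\kappa(m)=\sqrt{\lambda um}+\lambda\le2u/\varepsilon$, the group contributes at most $24\lambda$. There are at most $\lambda$ groups. ∎

**Proof of Lemma 4.** Condition on a first half of the warm-up for which Lemma 2 holds. This fixes the live roots. Let $\theta_k=R_1(I_k)$, with $\theta_k=0$ for $k>K$. Write $i\succeq k$ if $i\in\{k,k+3,\dots\}$ and $i\le K$. A *run* is a set of indices of the form $\{i,i+3,\dots,j\}$.

Let $U_t$ be the set of indices sampled in round $t$. If $k\in U_t$ and $i\succeq k$, then $i\in U_t$. Hence $c_t(i)\ge c_t(k)$ whenever $i\succeq k$.

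**Part 1: noise on a run.** Fix a run $P$ and a power of two $m\in[N_0/4,N]$. Let
$$P_\tau=\{i\in P\cap U_\tau:c_\tau(i)<m\}.$$
By the two monotonicity properties above, $P_\tau$ is empty or a run $\{i,\dots,j\}$. Only its least element can belong to $B_\tau$, where $B_\tau=\emptyset$ during the warm-up. So the samples of round $\tau$ over $P_\tau$ telescope to $D_\tau-g_\tau(i)\mathbb I\{i\in B_\tau\}$, where
$$D_\tau=\begin{cases}f(\pi_{\tau,i},v^\tau)-f(I_{j+3},v^\tau)&\text{if } i\in B_\tau,\\ f(I_i,v^\tau)-f(I_{j+3},v^\tau)&\text{otherwise.}\end{cases}$$
Put $D_\tau=0$ if $P_\tau$ is empty. Let $\mathbb E_\tau$ denote expectation given the past and $\xi_\tau$, which together determine $P_\tau$.

Define $\sigma_k=16w+2(a_{k+3}-a_k)$ for $k\le K-3$, and $\sigma_k=1$ for the other $k\le K$. Since $Kw\le1$, we have $\sum_k\sigma_k\le25$.

If $j+3\le K$, the second price in $D_\tau$ exceeds the first by an amount between $0$ and $d=a_{j+3}-a_i+w$. Then $D_\tau\ge-d$ by (1), and $\mathbb E_\tau D_\tau\le\Delta_\tau(I_{j+3})\le14w$. Since $|D_\tau|\le1$,
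$$\mathbb E_\tau D_\tau^2\le\mathbb E_\tau|D_\tau|\le14w+2d\le\sum_{k\in P_\tau}\sigma_k.$$
If $j+3>K$, the same final bound holds because $\sigma_j=1$.

Each index lies in at most $m$ of the sets $P_\tau$. The martingale $\sum_\tau(D_\tau-\mathbb E_\tau D_\tau)$ therefore has total conditional variance at most $m\sum_{k\in P}\sigma_k$, and this number is at least $\lambda$. By (C2), at all times the martingale has absolute value at most
$$4\sqrt{\lambda m\textstyle\sum_{k\in P}\sigma_k}.\tag{7}$$

**Part 2: error of the estimate.** Fix a non-probe round $t$ and an index $k$. Split $\{i:i\succeq k\}$ into at most $\lambda$ runs on which $\bar c_t$ is constant. Consider one such run $P$, with $\bar c_t=m$. The first $m$ samples of its indices are exactly those counted by the sets $P_\tau$ with $\tau<t$. Fewer than $2m$ of these sets are nonempty, since the largest index of $P$ is sampled whenever one is.

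By Lemmas 2 and 3, the conditional mean of the telescoped sum in round $\tau$ differs from $\sum_{i\in P_\tau}(\theta_i-\theta_{i+3})$ by at most
$$78\lambda\varepsilon+e_\tau\,\mathbb I\{P_\tau\cap B_\tau\ne\emptyset\}.$$
Set $\chi_i=\lambda\sigma_i+\sum_{\tau:\,i\in B_\tau}e_\tau^2$. Since $|B_\tau|\le3$, we have $\sum_i\chi_i=\mathcal O(\lambda^4)$. By (7) and Cauchy–Schwarz, the sum of the sample means over $P$ differs from $\sum_{i\in P}(\theta_i-\theta_{i+3})$ by
$$\mathcal O\Big(\lambda\varepsilon+\sqrt{\textstyle\sum_{i\in P}\chi_i/m}\Big).$$

Now add over the runs, using $c_t(i)<2m$ and Cauchy–Schwarz. The differences $\theta_i-\theta_{i+3}$ add up to $\theta_k$. By Lemmas 2 and 3, $\theta_k+g_t(k)$ is within $39\lambda\varepsilon+e_t$ of $R_t(J_t(k))$. Thus
$$|\hat\mu_t(k)-R_t(J_t(k))|=\mathcal O\Big(e_t+\lambda^2\varepsilon+\sqrt{\lambda\textstyle\sum_{i\succeq k}\chi_i/c_t(i)}\Big).\tag{8}$$

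**Part 3: summing over time.** Let $q_t(i)$ be the probability that $i\in U_t$, given the rounds before $t$. Define
$$Q_t=\lambda\sum_{i\le K}\frac{\chi_i\,q_t(i)}{c_t(i)}.$$
If $\xi_t\ge\hat\Delta_t(k)$, then every $i\succeq k$ is sampled. So $q_t(i)\ge\varepsilon/x$ for these $i$, where $x=\max\{\varepsilon,\hat\Delta_t(k)\}$. The square root in (8) is thus at most $\sqrt{xQ_t/\varepsilon}$.

For any constant $c$ we have $c\sqrt{xQ_t/\varepsilon}\le x+c^2Q_t/(4\varepsilon)$. The inequality of the lemma follows with $\eta_t=\mathcal O(e_t+\lambda^2\varepsilon+Q_t/\varepsilon)$.

Finally, (C3) gives, for each $i$ and with sums over the non-probe rounds,
$$\sum_t\frac{q_t(i)}{c_t(i)}\le2\sum_t\frac{\mathbb I\{i\in U_t\}}{c_t(i)}+\lambda=\mathcal O(\lambda).$$
Hence $\sum_tQ_t=\mathcal O(\lambda^6)$. Lemma 3 gives $\sum_te_t=\mathcal O(\lambda^2\sqrt N)$, so $\sum_t\eta_t=\mathcal O(\lambda^6\sqrt N)$. ∎

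**Proof of Lemma 5.** The warm-up costs at most $N_0=\mathcal O(\lambda^2\sqrt N)$. By (C3), it suffices to bound on $\mathcal N$ the sum of the conditional means of the later $\Delta_t(r_t)$.

With full information, this sum is $\sum_t\Delta_t(J_t(1))\le8\sum_te_t=\mathcal O(\lambda^2\sqrt N)$.

With semi-bandit feedback, a later probe costs at most $\Delta_t(I_1)+w\le15w$, by (1) and Lemma 2. These probes cost at most $15w^2N=15\sqrt N$ in total.

In a non-probe round, Lemma 4 gives, for every $k$,
$$\max_{k'}\hat\mu_t(k')-2\hat\Delta_t(k)-\eta_t\le R_t(J_t(k))\le\max_{k'}\hat\mu_t(k')+\eta_t.$$
With claim 2 of Lemma 3, this implies $\Delta_t(J_t(k))\le8e_t+2\eta_t+2\hat\Delta_t(k)$ for every $k$.

We have $\Delta_t(r_t)\le\min\{1,\sum_{k\in B_t}\Delta_t(\pi_{t,k})\}$. The set $B_t$ has at most three elements, each with $\hat\Delta_t(k)\le\xi_t$. Since $\mathbb E\min\{1,\xi_t\}=\varepsilon(1+\ln(1/\varepsilon))$, the conditional mean of $\Delta_t(r_t)$ is $\mathcal O(e_t+\eta_t+\lambda\varepsilon)$. These terms sum to $\mathcal O(\lambda^6\sqrt N)$. ∎

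### A.2 Unknown Non-stationarity

**Proof of Lemma 6.** Imagine that every segment, active or not, has its own copy, run to completion on the same values $v^t$. A copy receives only the feedback of its own proposals, so its behavior does not depend on which segments are active. The real execution agrees with this picture until the block ends.

Let $r_t^j$ be the proposal of the level-$j$ copy, and let $\rho_j(\mathcal J)=\sum_{t\in\mathcal J}\Delta_t(r_t^j)\ge0$. For $i<j$, let $\mathcal L_{ij}$ list, in time order, the level-$i$ segments that lie in an active level-$j$ segment and satisfy the inequality of the test. This list is independent of the activations at level $i$. The counter $\mathrm{cnt}_{ij}$ counts its active members completed so far.

There are at most $2T$ segments. By Lemma 5, (C2), (C3) and a union bound, the following hold with probability at least $1-T^{-7}$.

- **(a)** Every calm level-$i$ segment $\mathcal J$ has $\rho_i(\mathcal J)\le\Lambda4^i$.
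- **(b)** For $i<j$ and every level-$i$ segment $\mathcal J$, the sum $\sum_{t\in\mathcal J}(f(r_t^i,v^t)-f(r_t^j,v^t))$ is within $\Lambda4^i$ of $\rho_j(\mathcal J)-\rho_i(\mathcal J)$.
- **(c)** If a prefix of $\mathcal L_{ij}$ has $m$ members and $x$ of them are active, then $x\le2m4^{i-\ell}+\lambda$ and $m4^{i-\ell}\le2x+\lambda$.
- **(d)** At most $2\lambda4^{\ell-j}$ segments of level $j$ are active.

**Part 1.** If the block is $N$-calm, all segments are calm. By (a) and (d), $\rho_j$ sums to at most $2\lambda\Lambda4^\ell$ over the active level-$j$ segments. By (b), every member of $\mathcal L_{ij}$ has $\rho_j>\Lambda4^i$. So $|\mathcal L_{ij}|\le2\lambda4^{\ell-i}$, and (c) gives $\mathrm{cnt}_{ij}\le5\lambda$.

**Part 2.** Call a segment *complete* if all its rounds are played. No counter exceeds $5\lambda+1$, so by (c) each $\mathcal L_{ij}$ has at most $12\lambda4^{\ell-i}$ complete members.

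Fix $j$. For $i<j$, call a complete level-$i$ segment inside an active level-$j$ segment *heavy* if $\rho_j>4\Lambda4^i$ on it. By (a) and (b), a calm heavy segment belongs to $\mathcal L_{ij}$. A complete segment that is not calm crosses a boundary between pieces, so level $i$ has at most $\min\{G,16^{\ell-i}\}\le\sqrt G\,4^{\ell-i}$ of them. Hence level $i$ has at most $(12\lambda+\sqrt G)4^{\ell-i}$ heavy segments.

For $j\ge1$, split each active level-$j$ segment into its $16$ children. Discard the segments in which no round is played, and keep splitting those that are heavy or incomplete. Single rounds are never heavy, so the process ends. At each level, at most one partly played segment is incomplete.

By (d) and the count of heavy segments, $\mathcal O(\lambda\sqrt G\,4^{\ell-i})$ segments are split at each level $i\le j$. Each child that is retained and not split has $\rho_j\le\Lambda4^i$. So the active level-$j$ copies have total regret $\mathcal O(\lambda^2\Lambda\sqrt G\,4^\ell)$ on the played rounds. For $j=0$, this bound follows directly from (d).

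The posted reserve is one of the active proposals, so $\Delta_t(r_t)$ is at most the sum of their gaps. Summing over $j$ and using $4^\ell=\sqrt N$ completes the proof. ∎

**Proof of Theorem 1.** Suppose that a block of length $N$ starts in the same piece as its epoch, and that this piece ends at round $t_1$. By Step 1 of Algorithm 2, $N$ is at most the length of the piece, so the piece is $N$-calm.

Replace $\mathcal D_t$ by $\mathcal D_{t_1}$ for all $t>t_1$. The block becomes $N$-calm, and the law of the execution through round $t_1$ is unchanged. By part 1 of Lemma 6, the test ends this block at or before $t_1$ with probability at most $T^{-7}$.

There are at most $T$ blocks. So with probability at least $1-2T^{-6}$, part 2 of Lemma 6 holds in every block, and every epoch except the last crosses a boundary between pieces. There are then at most $\Gamma$ epochs, and the numbers of pieces met by the epochs add up to at most $2\Gamma$.

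A block of length $N$ starts only when $t-\tau+1$ or $T-t+1$ lies in $[N,16N)$. An epoch therefore has at most $30$ blocks of each length, and $\mathcal O(\lambda)$ blocks in all. If the epoch has length $T'$ and meets $G$ pieces, each of its blocks has $N\le T'$, so its regret is $\mathcal O(\lambda^4\Lambda\sqrt{GT'})$.

By Cauchy–Schwarz, the sum over the epochs is $\mathcal O(\lambda^{10}\sqrt{\Gamma T})$. The failure event adds $\mathcal O(1)$ to the expectation. ∎

## Appendix B: Proof of Theorems 2 and 3

**Proof of Lemma 7.** A stationary interval is calm, so $\Gamma\le\mathcal S$.

Suppose that the $W_p$ variation within an interval is at most $\varepsilon w^s$. Join optimal couplings of consecutive distributions into a Markov chain $(X_t)$.

- If $p\le1$, then $\min\{d,w\}\le w^{1-p}d^p$ for $d>0$. Hence $\mathbb EL\le w^{1-p}\varepsilon w^p=\varepsilon w$.
- If $1<p<\infty$, Minkowski's inequality gives $\mathbb EL^p\le\varepsilon^pw$. Hence $\mathbb E(L-\varepsilon)_+\le\varepsilon^{1-p}\,\mathbb EL^p\le\varepsilon w$.
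- If $p=\infty$, then $L\le\varepsilon$ almost surely.

In each case the interval is $N$-calm. Since $\varepsilon w^s=N^{-\alpha}$, every interval of length at most $H$ and variation at most $H^{-\alpha}$ is calm.

If $V_p=0$, then $\Gamma=1$. Otherwise cut $[1,T]$ into $\lceil T/H\rceil$ intervals of length at most $H$. Scan each of them, and cut again whenever the variation since the last cut would exceed $H^{-\alpha}$. There are at most $V_pH^\alpha$ such cuts, so $\Gamma\le1+T/H+V_pH^\alpha$. Take $H=\lceil(T/V_p)^{1/(1+\alpha)}\rceil$. ∎

**Proof of Theorems 2 and 3.** Theorem 1 and Lemma 7 bound the regret by $\tilde{\mathcal O}(\sqrt{\mathcal ST})$ and by
$$\tilde{\mathcal O}\big(\sqrt T+T(V_p/T)^{1/(2+2\alpha)}\big).$$
The exponent $1/(2+2\alpha)$ equals $2/(6+s)$ with semi-bandit feedback and $1/3$ with full information. The algorithm does not depend on $p$. ∎

## Appendix C: Proof of Theorem 4 (Lower Bound)

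Let $H=\min\{T,\lceil(T/V)^{1/(1+\alpha)}\rceil\}$ and $\delta=1/(16\sqrt H)$. Let $\omega=\sqrt\delta$ with semi-bandit feedback and $\omega=1/4$ with full information. In both cases $4\delta\le\omega\le1/4$, so the densities in $\mathcal D^\pm$ lie in $[1/4,3/4]$. We may assume that all reserves are nonnegative.

**Part 1: distance.** We claim that $W_p(\mathcal D^+,\mathcal D^-)\le4\delta\omega^s$, which is at most $H^{-\alpha}$.

For $p\le1$, move mass $2\delta$ from the atom at $1/2$ by a distance of at most $\omega$.

For $p\ge1$, use the monotone coupling. It moves only the mass that $\mathcal D^-$ places on $[1/2-\omega,1/2)$, which is $\omega/2+\delta\le\omega$. It moves each point by at most
$$\omega\Big(1-\frac{1/2-\delta/\omega}{1/2+\delta/\omega}\Big)\le4\delta.$$

**Part 2: gaps.** We have $R^\pm(1/2)=1/4\pm\delta/2$. A reserve above $1/2$ earns at most $1/4$, with equality at $1$. Let $q=1/2\pm\delta\ge7/16$. For $0\le x\le1/2$,
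$$R^\pm(\tfrac12-x)\le(\tfrac12-x)(q+\tfrac34x)\le R^\pm(\tfrac12)-\tfrac x{16}.$$
Under $\mathcal D^+$, therefore, every reserve above $1/2$ has gap at least $\delta/2$, and $\Delta^+(1/2-x)\ge x/16$. Under $\mathcal D^-$, every reserve at most $1/2$ has gap at least $\delta/2$.

**Part 3: information.** With semi-bandit feedback, a reserve above $1/2$ produces the same law of feedback under both signs. For the reserve $1/2-x$, we bound the KL divergence of the feedback under $\mathcal D^+$ from that under $\mathcal D^-$ by the $\chi^2$ divergence. The contributions are as follows.

- The bid $1/2$ contributes at most $4\delta^2/(3/16)$.
- The bids in $(0,1/2)$ contribute at most $\min\{x,\omega\}\,(2\delta/\omega)^2/(1/2)$.
- The outcome with no positive bid contributes at most $4\delta^2/(3/8)$.

The total is at most
$$32\delta^2+8\min\{x,\omega\}\,\delta^2/\omega^2.$$
With semi-bandit feedback, Part 2 shows that one round at reserve $r$ has divergence at most $32\delta^2+128\,\delta\,\Delta^+(r)$. With full information, the feedback is that of the reserve $0$, and the divergence is at most $64\delta^2$.

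**Part 4: one period.** Fix any earlier history, and run the algorithm for $H$ rounds under $\mathcal D^+$ or $\mathcal D^-$. Let $\rho^+$ and $\rho^-$ be the expected regrets. We show that
$$\rho^++\rho^-\ge\sqrt H/64.$$
We may assume $\rho^+\le\sqrt H/64$. By the chain rule, the KL divergence between the two laws of the transcript is at most $32\delta^2H+128\delta\rho^+\le1/4$ with semi-bandit feedback. With full information it is at most $64\delta^2H=1/4$.

By Pinsker's inequality, every round then satisfies $\Pr^+\{r_t>1/2\}+\Pr^-\{r_t\le1/2\}\ge1/2$. Part 2 gives $\rho^++\rho^-\ge H\delta/4=\sqrt H/64$.

**Part 5: the whole horizon.** Use $\lfloor T/H\rfloor$ periods of length $H$ with independent uniform signs, and keep the last distribution in any leftover rounds. If $H=T$, the variation is zero. Otherwise Part 1 gives $V_p\le TH^{-1-\alpha}\le V$ for every choice of signs.

Each sign is independent of the history before its period. By Part 4, the regret averaged over the signs is at least
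$$\Big\lfloor\frac TH\Big\rfloor\frac{\sqrt H}{128}\ge\frac T{256\sqrt H}=\Omega\Big(\sqrt T+T(V/T)^{1/(2+2\alpha)}\Big).$$
Some fixed choice of signs attains this bound. Substituting the two values of $\alpha$ proves the theorem. ∎
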